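\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\vabs}{\widehat{v}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A Proportional, Weakly-Pareto-optimal and Resource-monotonic Rule for Connected Cake-cutting with Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval cake is to be shared by $n$ agents, each of whom has a value measure and needs a \emph{connected} piece. A division rule is \emph{resource-monotonic} (RM) if nobody loses when the cake is extended at its right end, and \emph{population-monotonic} (PM) if nobody loses when other agents leave. Segal-Halevi and Sziklai found a proportional, weakly-Pareto-optimal and RM rule for two agents, and asked whether one exists for more agents. We construct such a rule, the \emph{ladder rule}, for every $n$. When the valuations are strictly positive it is Pareto-optimal, and for populations of up to three agents it is also PM. The number three is best possible: among rules that, like ours, use only the valuations of the present cake, none is proportional, weakly-Pareto-optimal, RM and PM for populations of up to four agents. We also prove that a proportional and envy-free rule cannot be RM for three or more agents, and cannot be PM for populations of up to four agents.
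\end{abstract}

\section{Introduction}

Suppose that several teams share a laboratory, and each needs one uninterrupted time slot. If the laboratory starts closing later, the schedule is redrawn, and no team expects to be harmed by the extra hours. This expectation is the axiom of \emph{resource-monotonicity} (RM). Its companion, \emph{population-monotonicity} (PM), says that no team should be harmed when another team withdraws.

\citet{SS18} studied these axioms in cake-cutting with connected pieces, together with \emph{proportionality} (PROP): each of the $n$ agents should get at least $1/n$ of her value of the cake. They proved that a proportional and Pareto-optimal rule can satisfy neither axiom. They therefore turned to \emph{weak Pareto-optimality} (WPO), which only excludes divisions that can be strictly improved for everyone. Under WPO they obtained a proportional PM rule for any number of agents, but a proportional RM rule for two agents only.

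Their paper ends with three problems about these axioms. Is there a PROP+WPO+RM rule for three or more agents? Is there a PROP+WPO+RM+PM rule? Can envy-freeness be combined with monotonicity for three or more agents? The present paper addresses all three.

\subsection{Results}

We work in the model of \citet{SS18}. The cake is an interval that grows at its right end, and cake may be left unallocated. A rule sees only the valuations of the present cake, and not those of a possible future extension.

Our main result answers the first question affirmatively. For every $n$ and all value measures, the \emph{ladder rule} is proportional, weakly-Pareto-optimal and resource-monotonic (Theorem~\ref{thm:main}). The rule selects points $z_1\le\dots\le z_n$, the last of which is the right end of the cake. Each agent then gets the best of $n$ values: her value of $[0,z_1]$, half her value of $[0,z_2]$, a third of her value of $[0,z_3]$, and so on. If the valuations are strictly positive, the rule is Pareto-optimal and allocates the whole cake. Thus, for every $n$, the conflict between Pareto-optimality, proportionality and RM disappears once no interval is worthless to anyone. For general valuations the ladder rule may discard cake, but a non-constructive variant avoids this (Corollary~\ref{cor:whole}).

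The answer to the second question depends on the size of the population. For up to three agents the ladder rule is also PM, so it has all four properties (Theorem~\ref{thm:pm}). For up to four agents no rule has all four (Theorem~\ref{thm:four}).

As for the third question, a proportional envy-free rule cannot be RM for any $n\ge3$, and cannot be PM for populations of up to four agents (Theorem~\ref{thm:ef}). Both thresholds are sharp. All our impossibility results remain true when only strictly positive valuations are allowed.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. The impossibility results are proved in Section~\ref{sec:negative}. The rules are constructed in Section~\ref{sec:positive}, which can be read independently of Section~\ref{sec:negative}. Section~\ref{sec:conclusion} collects the results in a table.

\section{Related Work}\label{sec:related}

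Connected proportional divisions can be found by the last-diminisher procedure of Banach and Knaster \citep{Steinhaus48}. \citet{Stromquist80} proved that the whole cake can always be partitioned into $n$ intervals so that nobody envies anybody.

The closest work is \citet{SS18}, whose theorems we cite by their numbers in the arXiv version. Their Theorems 5.1 and 5.2 are the impossibilities mentioned above. Their Theorems 6.1--6.3 give, for every $n$, rules satisfying PROP+RM+PM, PROP+WPO+PM and WPO+RM+PM. For the remaining triple they introduce the two-agent \emph{rightmost-mark rule}. Both agents mark their rightmost half-points, the cake is cut at the larger mark, and the owner of that mark takes the right piece. This rule is envy-free, PROP, WPO and RM (their Theorem 6.4). Moreover, for two agents with strictly positive valuations, every PROP+WPO+RM rule gives the agent with the larger half-point exactly half of her total value (their Theorem 6.5). We know of no later progress on their three questions.

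Monotonicity behaves differently in neighbouring models. Without connectivity, the Nash-optimal rule is Pareto-optimal, envy-free, RM and PM \citep{SS19}. In classical economies with general preferences, Pareto-optimality and RM conflict with the equal-split lower bound \citep{MT88}. For indivisible goods, \citet{KMSS26} recently showed that Pareto-optimality and envy-freeness up to a fixed number of goods rule out each of the two axioms.

\citet{JJSY24} characterize the cakes in which every agent can get a connected piece worth strictly more than $1/n$. They do not study monotonicity, but the boundary-shifting argument of their Lemma 3.1 is the one we use in Lemma~\ref{lem:po}.

\subsection{Monotone paths}

A standard way to obtain WPO and RM is to fix an increasing path of utility vectors and select its last feasible point \citep{Kalai77,TM80}. Egalitarian-equivalent rules \citep{PS78} are of this kind: the path lists the agents' values of a growing reference bundle. \citet{LN09} study such rules for a heterogeneous good. For strictly positive valuations, the rightmost-mark rule can be read as an egalitarian-equivalent rule with reference bundles $[0,x]$.

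The ladder rule also follows a monotone path, and our contribution is the choice of the path. Its last feasible point has to be proportional for every length of the cake, and has to be computable from the present cake alone. We achieve this with $n$ nested reference intervals in place of one.

\section{Model}\label{sec:model}

\subsection{Cake-cutting}

A \emph{problem} $\Gamma=(N,[0,c],(\vabs_i)_{i\in N})$ consists of a set $N$ of $n$ agents, a cake $[0,c]$, and a value measure for each agent. Each $\vabs_i$ is a finite non-negative measure on $[0,\infty)$, absolutely continuous with respect to length. We write
\[
V_i(x)=\vabs_i([0,x]),
\]
so $V_i$ is continuous and non-decreasing, and we assume $V_i(c)>0$. The valuations are \emph{strictly positive} if every $V_i$ is strictly increasing on $[0,c]$.

A \emph{division} $X=(X_i)_{i\in N}$ assigns closed subintervals of the cake, possibly of length zero, with pairwise disjoint interiors. They need not cover the cake. The utility of agent $i$ is $\vabs_i(X_i)$. A \emph{partition} is a division given by cut points $0=x_0\le x_1\le\dots\le x_n=c$ and an ordering of the agents. Any division can be turned into a partition without lowering any utility. A division $X$ is:
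\begin{itemize}
\item \emph{proportional} (PROP) if $\vabs_i(X_i)\ge V_i(c)/n$ for all $i$;
\item \emph{envy-free} (EF) if $\vabs_i(X_i)\ge\vabs_i(X_j)$ for all $i,j$;
\item \emph{weakly-Pareto-optimal} (WPO) if no division raises all the utilities strictly;
\item \emph{Pareto-optimal} (PO) if no division raises some utility strictly and lowers none.
\end{itemize}

\begin{lemma}\label{lem:po}
If the valuations are strictly positive, then every WPO division is PO and covers the cake.
\end{lemma}
\begin{proof}
Suppose $X$ is not PO. Then there is a partition in which nobody loses relative to $X$ and somebody gains. Unless everybody gains, some gaining agent is adjacent to a non-gaining agent. Move the cut between them slightly into the piece of the former, so that both gain. After at most $n-1$ such steps everybody gains, so $X$ is not WPO. Finally, a division that does not cover the cake is not PO, because some piece can be enlarged.
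\end{proof}

A \emph{rule} $R$ assigns to each problem a non-empty set $R(\Gamma)$ of divisions. It has one of the above properties if all divisions it returns do. It is \emph{essentially single-valued} if all divisions in $R(\Gamma)$ give the same utilities. A rule \emph{for $n$ agents} is defined on all problems with a fixed set of $n$ agents. A rule \emph{for up to $n$ agents} is defined for the non-empty subsets of that set as well.

Throughout the paper, rules are required to be \emph{local}: $R(\Gamma)$ depends on the value measures only through their restrictions to the cake.

\begin{remark}
Locality is implicit in \citet{SS18}. In the proof of their Theorem 6.5, the value of the added slice is chosen after the outcome on the original cake is known. Among our negative results, Theorem~\ref{thm:four} uses locality and Theorem~\ref{thm:ef} does not. For our positive results it is one more property to be verified.
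\end{remark}

\subsection{Monotonicity}

The following definitions are those of \citet{SS18}.

\begin{definition}
Let $\Gamma'$ range over the problems obtained from a problem $\Gamma$ by replacing $[0,c]$ with $[0,c']$, where $c'>c$. A rule $R$ is:

(a) \emph{upwards RM} if for every $X\in R(\Gamma)$ there is $Y\in R(\Gamma')$ with $\vabs_i(Y_i)\ge\vabs_i(X_i)$ for all $i$;

(b) \emph{downwards RM} if for every $Y\in R(\Gamma')$ there is $X\in R(\Gamma)$ satisfying the same inequalities;

(c) \emph{RM} if both hold.
\end{definition}

\begin{definition}
Let $\Gamma'$ range over the problems obtained from a problem $\Gamma$ by removing some agents. A rule $R$ is:

(a) \emph{downwards PM} if for every $X\in R(\Gamma)$ there is $Y\in R(\Gamma')$ with $\vabs_i(Y_i)\ge\vabs_i(X_i)$ for all remaining agents $i$;

(b) \emph{upwards PM} if for every $Y\in R(\Gamma')$ there is $X\in R(\Gamma)$ satisfying the same inequalities;

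(c) \emph{PM} if both hold.
\end{definition}

\begin{remark}\label{rem:bounds}
When we say that a rule gives an agent at most (or at least) some value in $\Gamma$, we mean that this holds in \emph{every} division of $R(\Gamma)$. Such bounds transfer between problems even for set-valued rules. Under RM, upper bounds pass from the larger cake to the smaller one, and lower bounds pass from the smaller cake to the larger one. Under PM, upper bounds pass from the smaller population to the larger one.
\end{remark}

\section{Negative Results}\label{sec:negative}

In the tables below, slice $k$ is the interval $[k-1,k]$, and the entries are the agents' constant value densities on the slices.

We first show that PROP, WPO, RM and PM are incompatible. The following lemma adapts the argument of Theorem 6.5 in \citet{SS18}.

\begin{lemma}\label{lem:half}
Let $R$ be a PROP, RM and PM rule for up to $n$ agents, and consider a problem with cake $[0,c]$. Suppose that an agent $j$ and a point $x\in(0,c)$ satisfy $V_j(x)\ge V_j(c)/2$, and that $V_j$ is strictly increasing in a neighbourhood of $x$. Then $R$ gives every agent $i\neq j$ at most
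\[
\max\{V_i(x),\,V_i(c)-V_i(x)\}.
\]
\end{lemma}
\begin{proof}
Remove all agents except $i$ and $j$. Then append a slice worth $2V_j(x)-V_j(c)$ to $j$ and nothing to $i$; by locality we are free to choose these values. In the new cake, $x$ is the unique half-point of $j$. By PROP, her piece has positive length and contains $x$. So the piece of $i$ lies on one side of $x$, and the bound holds in the new problem. By Remark~\ref{rem:bounds} it holds in the original problem.
\end{proof}

\begin{theorem}\label{thm:four}
No (local) rule for up to four agents is proportional, weakly-Pareto-optimal, resource-monotonic and population-monotonic.
\end{theorem}
\begin{proof}
Suppose $R$ is such a rule. Let Alice, Bob, Carl and Dana have the following valuations.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
slice & 1&2&3&4&5&6&7\\ \hline\hline
$\vabs_A$ & 9&1&1&1&0&0&0\\ \hline
$\vabs_B$ & 2&3&0&0&2&0&3\\ \hline
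$\vabs_C$ & 0&0&2&0&0&0&0\\ \hline
$\vabs_D$ & 3&0&0&2&0&2&0\\ \hline
\end{tabular}
\end{center}
Lemma~\ref{lem:half} applies with Alice as $j$ at every interior point $x$ of the cake with $1\le x<4$.

\emph{Step 1: Alice, Bob and Carl divide $[0,3]$.} The lemma with $x=7/6$ shows that Bob gets at most $5/2$, and with $x=5/2$ it shows that Carl gets at most $1$. Hence Alice gets at least $V_A(7/6)=9+\frac16$. Otherwise, for small $\varepsilon>0$, the pieces
\[
[0,\tfrac76-\varepsilon],\qquad[\tfrac76-\varepsilon,2],\qquad[2,3]
\]
would be strictly better for Alice, Bob and Carl respectively, contrary to WPO.

\emph{Step 2: Alice, Bob and Carl divide $[0,6]$.} By RM, Alice still gets at least $9+\frac16$, so her piece contains $[1,7/6]$. By PROP, Carl holds a part of slice 3 of positive length. Thus a piece of positive length for Bob lies in $[0,1]$, in $[7/6,3]$ or in $[2,6]$. These intervals are worth $2$, $5/2$ and $2$ to him. So Bob gets at most $5/2$.

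\emph{Step 3: Alice, Bob and Dana divide $[0,7]$.} By PROP, Bob gets at least $10/3$ and Dana at least $7/3$. Suppose Alice gets more than $9$. Then her piece contains $[1/3,1]$. The interval $[0,1/3]$ is too poor for Bob and for Dana, so both of their pieces lie in $[1,7]$. Dana then needs parts of both slice 4 and slice 6, so she holds all of slice 5. This confines Bob to $[1,4]$ or to $[5,7]$, each worth only $3$ to him, a contradiction. So Alice gets at most $9$. By RM, she also gets at most $9$ when these three agents divide $[0,6]$.

\emph{Step 4: all four agents divide $[0,6]$.} By PM and Steps 2 and 3, Alice gets at most $9$ and Bob at most $5/2$. By the lemma with $x=5/2$ and $x=13/4$, Carl gets at most $1$ and Dana at most $7/2$. But the pieces
\[
[0,\tfrac{13}{12}],\qquad[\tfrac{13}{12},2],\qquad[2,3],\qquad[3,6]
\]
give Alice, Bob, Carl and Dana the utilities $9+\frac1{12}$, $\frac{11}{4}$, $2$ and $4$. This contradicts WPO.
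\end{proof}

We turn to envy-freeness. By itself it is no obstacle to monotonicity, since a rule may discard the entire cake. Together with proportionality, however, it conflicts with each of the two axioms, with no efficiency requirement at all.

\begin{theorem}\label{thm:ef}
(a) For every $n\ge3$, an envy-free and proportional rule for $n$ agents is neither upwards nor downwards resource-monotonic.

(b) An envy-free and proportional rule for up to four agents is neither upwards nor downwards population-monotonic.
\end{theorem}
\begin{proof}
Let $n\ge3$. The agents are Alice and $n-1$ copies of Bob. The last column of the table is repeated as far as needed.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|c|}
\hline
slice & 1&2&3&4&5&6&7&$8,9,\dots$\\ \hline\hline
$\vabs_A$ & 1&3&0&2&2&0&3&0\\ \hline
$\vabs_B$ & 3&1&1&1&1&1&1&3\\ \hline
\end{tabular}
\end{center}
Suppose the cake is worth $ns$ to Bob. In a proportional division, let $[l_k,r_k]$ be the piece of the $k$-th copy from the left. There are $k-1$ copies to its left and $n-1-k$ to its right, and every copy gets at least $s$. Therefore
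\begin{equation}\label{eq:copies}
(k-1)s\le V_B(l_k)\le ks\le V_B(r_k)\le(k+1)s.
\end{equation}

\emph{If $s=4$, every PROP division gives Alice at most $4$.} Since $V_B(2)=4$ and $V_B(6)=8$, by \eqref{eq:copies} the pieces of the first two copies contain the points $2$ and $6$ respectively. So Alice's piece lies in $[0,2]$, in $[2,6]$, or to the right of $6$. These regions are worth $4$, $4$ and $3$ to her.

\emph{If $s=3$, every EF and PROP division gives Alice more than $4$.} Since $V_B(1)=3$ and $V_B(7)=9$, by \eqref{eq:copies} the first copy's piece contains the point $1$, and the second copy's piece lies in $[1,7]$. The latter piece therefore contains $[y,y+3]$ for some $y\in[1,4]$. Alice's value of $[y,y+3]$ equals $5,4,4,5$ at $y=1,2,3,4$, and is linear between these points. Suppose Alice gets at most $4$. Then EF implies that she gets exactly $4$ and that $y\in[2,3]$, so the second copy holds $[3,5]$. Her own piece thus lies in $[0,1]$, in $[1,3]$, or to the right of $5$. These regions are worth only $1$, $3$ and $3$ to her, a contradiction.

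For (a), enlarge the cake from $[0,4+n]$, where $s=3$, to $[0,4+4n/3]$, where $s=4$. For (b), take the cake $[0,8]$, which is worth $12$ to Bob. With four agents $s=3$, and after one copy leaves $s=4$. In both cases Alice loses, whichever divisions are selected before and after the change.
\end{proof}

The zeros in these tables only simplify the calculations.

\begin{corollary}\label{cor:positive}
Theorems~\ref{thm:four} and~\ref{thm:ef} also hold for rules that are defined only on problems with strictly positive valuations. Moreover, Theorem~\ref{thm:ef} remains true if proportionality is replaced by weak Pareto-optimality.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:limit} in the appendix, a rule for strictly positive valuations yields a rule for all valuations that inherits each property in question. This gives the first statement. For strictly positive valuations, an EF and WPO division covers the cake by Lemma~\ref{lem:po}, and hence is proportional. So the second statement follows from the first.
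\end{proof}

\section{Positive Results}\label{sec:positive}

\subsection{Ladder rule: PROP+WPO+RM}\label{sub:ladder}

Fix a set $N$ of $n\ge2$ agents and their value measures on $[0,\infty)$. We first construct a path that does not depend on the length of the cake, and then define the rule. The construction keeps track of what \emph{every} group of $k$ agents can achieve, for each $k\le n$.

\begin{definition}
Let $1\le k\le n$ and $x\ge0$. A vector $d\in[0,\infty)^N$ is \emph{$k$-feasible at $x$} if every set $M$ of $k$ agents has a partition of $[0,x]$ among its members that gives each $i\in M$ at least $d_i$. It is \emph{strictly $k$-feasible at $x$} if the same holds with ``more than $d_i$''.
\end{definition}

We use three elementary facts.
\begin{description}
\item[(F1)] Both notions are preserved when $x$ increases, when $d$ decreases, and when $k$ decreases. For the last, add agents to the smaller group, take a partition, and pass the added agents' pieces to neighbours.
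\item[(F2)] The set of pairs $(d,x)$ such that $d$ is $k$-feasible at $x$ is closed. Indeed, given a convergent sequence of such pairs and a group $M$, pass to a subsequence along which the ordering is constant and the cut points converge.
\item[(F3)] If $d$ is strictly $k$-feasible at $x$, then $d'$ is $k$-feasible at $x'$ for all $(d',x')$ close enough to $(d,x)$. Indeed, all the pieces have positive length, and it suffices to move the right end of each partition from $x$ to $x'$.
\end{description}

Vectors are compared coordinatewise, and $z'>z$ means that $z'\ge z$ and $z'\neq z$.

\begin{definition}
Let $z=(z_1,\dots,z_k)$ be a sequence of non-negative numbers, where $1\le k\le n$.

(a) The \emph{claim} of agent $i$ at $z$ is
\[
d_i(z)=\max_{1\le j\le k}\frac{V_i(z_j)}{j},
\]
and $d(z)$ denotes the vector of claims.

(b) If $k<n$, a point $x$ \emph{supports} $z$ if $x\ge z_k$ and $d(z)$ is $(k+1)$-feasible at $x$.

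(c) The sequence $z$ is a \emph{ladder} if $z_j$ supports $(z_1,\dots,z_{j-1})$ for each $j=2,\dots,k$. Its entries are called \emph{rungs}.
\end{definition}

The claims are continuous and non-decreasing in $z$. Hence, by (F1),
\begin{equation}\label{eq:support}
\text{if $x$ supports $z$, $\;x'\ge x$ and $z'\le z$, then $x'$ supports $z'$.}
\end{equation}

By definition, the last rung of a ladder leaves room for the claims created by the earlier rungs. It also creates claims of its own. The following lemma, which is the source of proportionality, says that these need no extra room. Its inductive step is a round of the last-diminisher procedure, run from the right among those agents whose claims have gone up.

\begin{lemma}\label{lem:feasible}
If $z=(z_1,\dots,z_k)$ is a ladder, then $d(z)$ is $k$-feasible at $z_k$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$, the single agent takes $[0,z_1]$.

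Let $k\ge2$, put $z^-=(z_1,\dots,z_{k-1})$, and fix a set $M$ of $k$ agents. Define
\[
J=\{i\in M:\ V_i(z_k)/k>d_i(z^-)\}.
\]
Thus $d_i(z)=V_i(z_k)/k$ for $i\in J$, and $d_i(z)=d_i(z^-)$ for $i\in M\setminus J$. If $J$ is empty, the required partition exists because $z_k$ supports $z^-$.

Otherwise, let each $i\in J$ mark a point $y_i\in[0,z_k]$ with $V_i(y_i)=\frac{k-1}{k}V_i(z_k)$. Let $y=y_a$ be a largest mark. Give $[y,z_k]$ to agent $a$, for whom it is worth $V_a(z_k)/k=d_a(z)$. Since $a\in J$,
\[
\frac{V_a(y)}{k-1}=\frac{V_a(z_k)}{k}>d_a(z^-)\ge\frac{V_a(z_{k-1})}{k-1},
\]
and therefore $y>z_{k-1}$.

Let $w$ be obtained from $z^-$ by replacing its last rung with $y$. By \eqref{eq:support}, $w$ is again a ladder (for $k=2$ there is nothing to check). By induction, $[0,y]$ can be partitioned among $M\setminus\{a\}$ so that each agent $i$ gets at least $d_i(w)$. This is enough. If $i\notin J$, then $d_i(w)\ge d_i(z^-)=d_i(z)$. If $i\in J$, then
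\[
d_i(w)\ge\frac{V_i(y)}{k-1}\ge\frac{V_i(y_i)}{k-1}=\frac{V_i(z_k)}{k}=d_i(z).\qedhere
\]
\end{proof}

We now select a continuous increasing family of ladders. The idea is to slide the first rung to the right, keeping every later rung at the leftmost point that supports its predecessors. When some intervals are worthless to some agents, that point may jump or cease to exist. Condition (ii) below handles this by letting a rung advance while its predecessors wait.

\begin{definition}
Let $P_1$ be the set of all one-rung ladders $(x)$, $x\ge0$. For $k=2,\dots,n$, let $P_k$ be the set of all sequences $(z,x)$ with $z\in P_{k-1}$ such that:
\begin{itemize}
\item[(i)] $x$ supports $z$;
\item[(ii)] no point $x'<x$ supports any $z'\in P_{k-1}$ with $z'>z$.
\end{itemize}
\end{definition}

By (i), every member of $P_k$ is a ladder.

\begin{lemma}\label{lem:path}
Any two members of $P_k$ are comparable, and for each $s\ge0$ exactly one member $p_k(s)$ has rungs summing to $s$. The map $s\mapsto p_k(s)$ is increasing and continuous.
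\end{lemma}
\begin{proof}
It suffices to prove comparability and existence. Uniqueness and monotonicity then follow, and so does continuity, because $\|p_k(s)-p_k(s')\|_1=|s-s'|$. The case $k=1$ is clear. Let $k\ge2$ and assume the lemma for $k-1$.

Take $(z,x)$ and $(z',x')$ in $P_k$. If $z=z'$, they are comparable. Otherwise we may assume $z'>z$. Since $x'$ supports $z'$, condition (ii) for $(z,x)$ gives $x'\ge x$. This proves comparability.

For existence, fix $s\ge0$ and let
\[
S=\{t\in[0,s]:\ s-t\text{ supports }p_{k-1}(t)\}.
\]
All rungs and claims of $p_{k-1}(0)$ are zero, so $0\in S$. By (F2) and the continuity of $p_{k-1}$, the set $S$ is closed. Put $t=\max S$ and $x=s-t$. The sequence $(p_{k-1}(t),x)$ has sum $s$ and satisfies (i).

Suppose it violates (ii), so that some $x'<x$ supports $p_{k-1}(t')$ for some $t'>t$. Let $\varepsilon=\min\{x-x',\,t'-t\}>0$. By \eqref{eq:support}, the point $x-\varepsilon\ge0$ supports $p_{k-1}(t+\varepsilon)$. Hence $t+\varepsilon\in S$, a contradiction.
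\end{proof}

\begin{lemma}\label{lem:tight}
If $w\in P_k$, then $d(w)$ is not strictly $k$-feasible at $w_k$.
\end{lemma}
\begin{proof}
For $k=1$, no agent $i$ can get more than $V_i(w_1)$ from $[0,w_1]$.

Let $k\ge2$ and write $w=(z,x)$. Suppose that $d(w)$ is strictly $k$-feasible at $x$. Then so is $d(z)$, since $d(z)\le d(w)$. By (F1), $d(z)$ is also strictly $(k-1)$-feasible at $x$. By induction $x\neq z_{k-1}$, so $x>z_{k-1}$.

By Lemma~\ref{lem:path}, there are ladders $z'>z$ in $P_{k-1}$ arbitrarily close to $z$. If $z'$ is close enough to $z$ and $x'<x$ is close enough to $x$, then $x'\ge z'_{k-1}$, and by (F3) the vector $d(z')$ is $k$-feasible at $x'$. So $x'$ supports $z'$, contrary to (ii).
\end{proof}

\begin{lemma}\label{lem:local}
For every $c\ge0$, the set of members of $P_k$ whose last rung is at most $c$ depends only on the restrictions of the value measures to $[0,c]$.
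\end{lemma}
\begin{proof}
This is clear for $k=1$. For $k\ge2$ and $x\le c$, note that a point can support only ladders whose rungs do not exceed it. So conditions (i) and (ii) involve only members of $P_{k-1}$ whose last rung is at most $c$, their claims, and partitions of subintervals of $[0,c]$. The statement follows by induction.
\end{proof}

Now let the cake be $[0,c]$. The set of those $t$ for which $c$ supports $p_{n-1}(t)$ contains $0$, is closed by (F2), and is bounded by $(n-1)c$. So there is a largest member of $P_{n-1}$ supported by $c$. Denote it by $z(c)$.

\begin{definition}
The \emph{ladder rule} returns all divisions of $[0,c]$ in which every agent $i$ has utility exactly
\[
u_i(c)=d_i\bigl(z(c),c\bigr)=\max\left\{V_i(z_1(c)),\ \frac{V_i(z_2(c))}{2},\ \dots,\ \frac{V_i(z_{n-1}(c))}{n-1},\ \frac{V_i(c)}{n}\right\}.
\]
If there is only one agent, it gives her the whole cake.
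\end{definition}

\begin{theorem}\label{thm:main}
For every number of agents, the ladder rule is a well-defined, local and essentially single-valued rule. It is proportional, weakly-Pareto-optimal and resource-monotonic (for enlargements at the right end). On problems with strictly positive valuations it is Pareto-optimal and allocates the whole cake.
\end{theorem}
\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. First, $(z(c),c)\in P_n$. Condition (i) holds by the choice of $z(c)$. If a point $x'<c$ supported a larger member of $P_{n-1}$, then by \eqref{eq:support} so would $c$. Hence (ii) holds too.

By Lemma~\ref{lem:feasible}, some partition of the cake gives each agent $i$ at least $u_i(c)$. Shrinking the pieces gives exactly $u_i(c)$, so the rule returns at least one division. It is essentially single-valued by definition. It is local because, by Lemma~\ref{lem:local}, the members of $P_{n-1}$ supported by $c$ are determined by the valuations on $[0,c]$.

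PROP holds because $u_i(c)\ge V_i(c)/n$.

WPO holds by Lemma~\ref{lem:tight}: a division that is strictly better for everyone would make $d(z(c),c)$ strictly $n$-feasible at $c$.

For RM, let $c'>c$. The path $P_{n-1}$ is the same for both cakes, and $c'$ supports $z(c)$ by \eqref{eq:support}. Hence $z(c')\ge z(c)$, and so $u_i(c')\ge u_i(c)$ for every $i$.

The last statement follows from Lemma~\ref{lem:po}.
\end{proof}

The rule treats the agents symmetrically. It makes no interpersonal comparisons, since multiplying one agent's measure by a positive constant changes none of the ladders. For two agents with strictly positive valuations, $z_1(c)$ is the larger of the two half-points, so the utilities are those of the rightmost-mark rule. Here is an example with three agents.

\begin{example}
Let Alice, Bob and Carl divide the following cake.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
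$\vabs_A$ & 4&1&1\\ \hline
$\vabs_B$ & 1&3&1\\ \hline
$\vabs_C$ & 3&3&2\\ \hline
\end{tabular}
\end{center}
The ladder $(1)$ has claims $(4,1,3)$. Any two agents can be given these claims in $[0,2]$, and the pair Alice--Carl needs all of $[0,2]$. So $2$ is the leftmost supporting point, and $(1,2)\in P_2$ by \eqref{eq:support}.

The second rung raises Bob's claim, and the claims become $(4,2,3)$. The only division meeting them gives $[0,1]$ to Alice, $[1,5/3]$ to Bob and $[5/3,3]$ to Carl, and it meets them exactly. Any larger ladder in the cake would raise Carl's claim. Hence $z(3)=(1,2)$, and the rule returns this division. The agents get $2/3$, $2/5$ and $3/8$ of their total values.
\end{example}

For general valuations the ladder rule may discard cake. This can be avoided, at the price of a non-constructive definition.

\begin{corollary}\label{cor:whole}
For every $n$ there is a PROP, WPO and RM rule for $n$ agents that always allocates the whole cake.
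\end{corollary}
\begin{proof}
Restrict the ladder rule to strictly positive valuations and apply Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Ladder rule for up to three agents: PROP+WPO+RM+PM}

By Theorem~\ref{thm:four}, the ladder rule cannot be PM in general. It is PM in every population size that this theorem leaves open.

\begin{theorem}\label{thm:pm}
Under the ladder rule, if some agents leave and at most two remain, then no remaining agent loses. In particular, as a rule for up to three agents, it is proportional, weakly-Pareto-optimal, resource-monotonic and population-monotonic.
\end{theorem}
\begin{proof}
A single remaining agent gets the whole cake. Suppose two agents remain out of $n\ge3$, and let $(z_1,\dots,z_n)$, with $z_n=c$, be the ladder that determines the original utilities. The vector $(V_i(z_1))_{i\in N}$ is $2$-feasible at $z_2\le c$. So in the two-agent problem, $c$ supports the ladder $(z_1)$, and the first rung selected in that problem is some $y\ge z_1$. Each remaining agent $i$ therefore gets
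\[
\max\left\{V_i(y),\frac{V_i(c)}{2}\right\}\ \ge\ \max_{1\le j\le n}\frac{V_i(z_j)}{j},
\]
and the right-hand side is her original utility. The other properties hold by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Capped envy-free rule for up to three agents: EF+PROP+PM}

Part (a) of Theorem~\ref{thm:ef} is sharp because of the rightmost-mark rule. A simple rule shows that part (b) is sharp as well. The \emph{capped envy-free rule} gives a single agent the whole cake. For two or three agents, it returns all EF and PROP divisions in which nobody gets more than half of her total value.

\begin{theorem}\label{thm:capped}
The capped envy-free rule is an envy-free, proportional and population-monotonic rule for up to three agents.
\end{theorem}
\begin{proof}
Let $n\in\{2,3\}$ and take an envy-free partition of the whole cake \citep{Stromquist80}. It is proportional. Shrink every piece that is worth more than half to its owner until it is worth exactly half. An agent whose piece was shrunk values each other piece at most half, so she does not envy. Any other agent keeps her piece while the others' pieces do not grow, so she does not envy either. Proportionality is preserved, so the rule returns at least one division.

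An agent gets her full value when alone, exactly half of it when $n=2$, and at most half when $n=3$. This gives PM.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Together with the rules of \citet{SS18}, the ladder rule shows that any three of PROP, WPO, RM and PM can be satisfied for any number of agents. All four can be satisfied exactly when the population is limited to three. Table~\ref{tab:summary} lists the combinations settled here.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Properties} & \textbf{A rule exists} & \textbf{No rule exists}\\ \hline\hline
PROP+WPO+RM & every $n$ (Thm.~\ref{thm:main}) & ---\\ \hline
PROP+PO+RM$^*$ & every $n$ (Thm.~\ref{thm:main}) & ---\\ \hline
PROP+WPO+RM+PM & up to 3 agents (Thm.~\ref{thm:pm}) & up to 4 agents (Thm.~\ref{thm:four})\\ \hline
EF+PROP+RM & $n=2$ (rightmost-mark rule) & every $n\ge3$ (Thm.~\ref{thm:ef})\\ \hline
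EF+PROP+PM & up to 3 agents (Thm.~\ref{thm:capped}) & up to 4 agents (Thm.~\ref{thm:ef})\\ \hline
\end{tabular}
\caption{Existence of local rules with connected pieces, when the cake grows at its right end and may be partly discarded. The row marked $^*$ assumes strictly positive valuations. The rightmost-mark rule is due to \citet{SS18}.}
\label{tab:summary}
\end{table}

Two questions seem natural. The first is whether the ladder rule can be singled out by further axioms, as the rightmost-mark rule is for two agents with strictly positive valuations. The second is computational. The ladder rule is defined by a continuous path and refers to all groups of agents, and we have not given a finite protocol for it. It would be interesting to know how many queries are needed to obtain PROP, WPO and RM approximately.

\appendix

\section{From strictly positive to general valuations}

\begin{lemma}\label{lem:limit}
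Let $R$ be a rule for $n$ agents, or for up to $n$ agents, that is defined only on problems with strictly positive valuations. Then there is a rule $R^*$ for the same populations and all valuations that has each of the following properties whenever $R$ has it: PROP, EF, WPO, allocating the whole cake, upwards RM, downwards RM, upwards PM and downwards PM.
\end{lemma}
\begin{proof}
Fix a free ultrafilter on the positive integers. All limits are taken along it, so every bounded sequence has a limit. For a problem $\Gamma$, let $\Gamma^m$ be obtained by adding the density $e^{-x}/m$ to every value measure, and call the new measures $\vabs_i^{\,m}$. Identify a division with its vector of endpoints, and define
\[
R^*(\Gamma)=\Bigl\{\lim_m X^m:\ X^m\in R(\Gamma^m)\text{ for all }m\Bigr\}.
\]
The lengths of the pieces and of their pairwise intersections are continuous in the endpoints. So each limit $X$ is a division, and it covers the cake if all the $X^m$ do. The set $R^*(\Gamma)$ is non-empty, and $R^*$ is local because $R$ is.

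By the continuity of $V_i$, we have $\lim_m\vabs_i^{\,m}(X^m_j)=\vabs_i(X_j)$ for all $i,j$. Hence PROP and EF pass to the limit. If a division is strictly better than $X$ for all agents in $\Gamma$, then for some $m$ it is strictly better than $X^m$ for all agents in $\Gamma^m$. Hence WPO passes to the limit.

Finally, if $\Gamma'$ arises from $\Gamma$ by enlarging the cake or removing agents, then $(\Gamma')^m$ arises from $\Gamma^m$ in the same way. Take a division returned by $R^*$ in one of the two problems, and a sequence defining it. For each term, choose the division in the other perturbed problem that the relevant monotonicity axiom provides. The limit of the chosen divisions is returned by $R^*$ and satisfies the required weak inequalities.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Jank\'o et~al.(2024)]{JJSY24}
Jank\'o, Z., Jo\'o, A., Segal-Halevi, E., Yuen, S.M., 2024.
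On connected strongly-proportional cake-cutting.
In: Proceedings of the 27th European Conference on Artificial Intelligence. Full version: arXiv:2312.15326.

\bibitem[Kalai(1977)]{Kalai77}
Kalai, E., 1977.
Proportional solutions to bargaining situations: interpersonal utility comparisons.
Econometrica 45, 1623--1630.

\bibitem[Kawase et~al.(2026)]{KMSS26}
Kawase, Y., Mahara, R., Suksompong, W., Sumita, H., 2026.
Monotonicity in the fair allocation of indivisible goods.
arXiv:2612.50046.

\bibitem[LiCalzi and Nicol\`o(2009)]{LN09}
LiCalzi, M., Nicol\`o, A., 2009.
Efficient egalitarian equivalent allocations over a single good.
Economic Theory 40, 27--45.

\bibitem[Moulin and Thomson(1988)]{MT88}
Moulin, H., Thomson, W., 1988.
Can everyone benefit from growth? Two difficulties.
Journal of Mathematical Economics 17, 339--345.

\bibitem[Pazner and Schmeidler(1978)]{PS78}
Pazner, E.A., Schmeidler, D., 1978.
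Egalitarian equivalent allocations: a new concept of economic equity.
Quarterly Journal of Economics 92, 671--687.

\bibitem[Segal-Halevi and Sziklai(2018)]{SS18}
Segal-Halevi, E., Sziklai, B.R., 2018.
Resource-monotonicity and population-monotonicity in connected cake-cutting.
Mathematical Social Sciences 95, 19--30. arXiv:1703.08928.

\bibitem[Segal-Halevi and Sziklai(2019)]{SS19}
Segal-Halevi, E., Sziklai, B.R., 2019.
Monotonicity and competitive equilibrium in cake-cutting.
Economic Theory 68, 363--401.

\bibitem[Steinhaus(1948)]{Steinhaus48}
Steinhaus, H., 1948.
The problem of fair division.
Econometrica 16, 101--104.

\bibitem[Stromquist(1980)]{Stromquist80}
Stromquist, W., 1980.
How to cut a cake fairly.
American Mathematical Monthly 87, 640--644.

\bibitem[Thomson and Myerson(1980)]{TM80}
Thomson, W., Myerson, R.B., 1980.
Monotonicity and independence axioms.
International Journal of Game Theory 9, 37--49.

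\end{thebibliography}

\end{document}
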